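\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Eex}{E_{\mathrm{ex}}^{\mathrm{gld}}}
\newcommand{\Pem}{P_{\mathrm{e}|m}}

\begin{document}
\title{A Short Proof of the Expurgated Bound for the\\
Generalized Stochastic Likelihood Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Merhav's expurgated bound for the generalized
stochastic likelihood decoder, for every discrete memoryless channel with
finite alphabets and every continuous, real-valued decoding metric. The idea
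is to add one fictitious competitor to the decoder. This makes the usual
concentration estimate for the decoder's denominator unnecessary, and shows
that the bound follows from a classical packing property of the code alone.
\end{abstract}

\section{Introduction}

The generalized likelihood decoder (GLD) draws its decision at random, giving
each message a weight that depends on the joint type of its codeword and the
channel output. An expurgated exponent for this decoder was stated by Merhav in
\cite[Theorem 2]{gld}. After Weinberger noticed a gap in the proof, Merhav
\cite{corr} gave a different one, which yields the stated exponent when the
decoding metric is affine. Tamir and Merhav \cite[Proposition 1]{TM} then
proved the result for all continuous metrics, by an expurgation that depends on
the channel. Truong and Guill\'en i F\`abregas \cite[Corollary 1]{TG} obtained
the same exponent, for the average error probability, from random
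Gilbert--Varshamov codes, which do not depend on the channel.

This letter proves the theorem for all continuous metrics and for the maximal
error probability. The proof needs no concentration inequality, no fractional
moments and no minimax theorem, and it never removes a codeword. Section 2
states the theorem and explains which part of the earlier arguments is avoided.
Section 3 contains the proof.

\section{Setup and Background}

Let $W$ be a discrete memoryless channel with finite input and output alphabets
$\calX$ and $\calY$, so that $W(\by|\bx)=\prod_{i=1}^nW(y_i|x_i)$. A code
$\calC_n$ of composition $Q_X$ is a list $\bx_0,\ldots,\bx_{M-1}$ of members of
the type class $\calT(Q_X)\subseteq\calX^n$. As in random coding, repetitions
are not excluded a priori. We write $\hat P$ for empirical distributions,
$\hat H$ and $\hat I$ for empirical entropy and mutual information, and $H_Q$
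and $I_Q$ for these measures under a distribution $Q$. Logarithms are natural,
and $[s]_+=\max\{s,0\}$.

The decoding metric is a continuous, real-valued function $g$ on the
distributions over $\calX\times\calY$. Given $\by$, the GLD outputs message $k$
with probability proportional to $\exp\{ng(\hat P_{\bx_k\by})\}$. Its error
probability for message $m$ is therefore
\begin{equation}
\label{pe}
\Pem(\calC_n)=\sum_{\by}W(\by|\bx_m)\left[1-
\frac{\exp\{ng(\hat P_{\bx_m\by})\}}
{\sum_{k=0}^{M-1}\exp\{ng(\hat P_{\bx_k\by})\}}\right].
\end{equation}

For $R\ge0$, define
\begin{equation}
\label{alpha}
\alpha(R,Q_X,Q_Y)=\max_{\{V:\ V_X=Q_X,\ V_Y=Q_Y,\ I_V(X;Y)\le R\}}
[g(V)-I_V(X;Y)]+R.
\end{equation}
The maximum exists, since the constraint set is compact and contains
$Q_X\times Q_Y$. This is the function $\alpha(R,Q_Y)$ of \cite{gld,corr}. The
constraint $V_X=Q_X$ is implicit there, and is written out in
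\cite[eq.\ (16)]{trc} and \cite[eq.\ (14)]{TM}. For a distribution
$Q=Q_{XX'Y}$, put
\begin{equation}
\Delta(Q,R)=\big[\max\{g(Q_{XY}),\alpha(R,Q_X,Q_Y)\}-g(Q_{X'Y})\big]_+ .
\end{equation}
With $D(Q_{Y|X}\|W|Q_X)=D(Q_{XY}\|Q_X\times W)$ denoting the conditional
divergence, the expurgated exponent is given by
\begin{align}
\Gamma(Q_{XX'},R)&=\inf_{Q_{Y|XX'}}
\big\{D(Q_{Y|X}\|W|Q_X)+I_Q(X';Y|X)+\Delta(Q,R)\big\},\label{gamma}\\
\Eex(R,Q_X)&=\inf_{\{Q_{XX'}:\ Q_{X'}=Q_X,\ I_Q(X;X')\le R\}}
\big[\Gamma(Q_{XX'},R)+I_Q(X;X')\big]-R.\label{eex}
\end{align}

The following is \cite[Theorem 2]{gld}, restated as Theorem 1 of \cite{corr},
with the rounding of the code size and of the composition made explicit.

\begin{theorem}
Let $R\ge0$, and let $Q_X$ be a distribution on $\calX$. Let $M_n$ be positive
integers with $\frac1n\ln M_n\to R$, for example $M_n=\lceil e^{nR}\rceil$, and
let $Q_X^{(n)}$ be types of length $n$ with $Q_X^{(n)}\to Q_X$. There are codes
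$\calC_n$, of size $M_n$ and composition $Q_X^{(n)}$, such that for every
channel $W$ and every continuous, real-valued metric $g$,
\begin{equation}
\liminf_{n\to\infty}\left[-\frac1n\ln\max_m\Pem(\calC_n)\right]\ge\Eex(R,Q_X).
\end{equation}
\end{theorem}

The difficulty lies in the term $\alpha$. In \cite{gld} and \cite{corr}, it
enters through the inequality
\begin{equation}
\label{old}
\sum_{m'\ne m}\exp\{ng(\hat P_{\bx_{m'}\by})\}\ge
\exp\{n\alpha(R-\epsilon,Q_X,\hat P_{\by})\}
\qquad\mbox{for all $m$ and $\by$},
\end{equation}
which a random code violates with double-exponentially small probability
\cite[Appendix B]{gld}. The same estimate is used in \cite{trc}, and a version
for dependent codewords is needed in \cite[Lemma 14]{TG}. Property (\ref{old})
asks for enough codewords around every $\by$, whereas expurgation removes
codewords. This conflict caused the gap in \cite{gld}. It is circumvented in
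\cite{corr} by bounding fractional moments of $\Pem$ and then interchanging a
supremum and a minimum, which is where $g$ is assumed to be affine.

We do not prove (\ref{old}), or any other lower bound on its left-hand side.
Instead, we give the decoder an extra wrong answer of weight $e^{n\alpha}$. This
can only increase the error probability, and it puts $e^{n\alpha}$ in the
denominator for every code. The price is the probability of choosing the extra
answer, and a single substitution in (\ref{gamma})--(\ref{eex}) shows that its
exponent is at least $\Eex(R,Q_X)$.

This observation, which makes up Steps 2 and 3 below, is the contribution of
the letter. It is akin to the old device of splitting an error event at a
threshold before applying the union bound \cite{Fano}. Step 1 is not new in
substance. It is a form of the packing lemma of Csisz\'ar and K\"orner
\cite{CK81}, proved by an exchange argument of the kind used by Lov\'asz
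\cite{Lov} for graph decompositions.

\section{Proof of Theorem 1}

We use three elementary facts about types \cite[Chapter 2]{CK}. For a type
$Q_X$ of length $n$, and for a pair $(\bx,\by)$ of joint type $Q_{XY}$,
\begin{align}
|\calT(Q_X)|&\ge(n+1)^{-|\calX|}e^{nH_Q(X)},\label{size}\\
W(\by|\bx)&=\exp\{-n[D(Q_{Y|X}\|W|Q_X)+H_Q(Y|X)]\}.\label{prob}
\end{align}
Also, for finite sets $\calU,\calV$ and any $\bu\in\calU^n$,
\begin{equation}
\label{count}
\sum_{\bv\in\calV^n}e^{-n\hat H(\bv|\bu)}\le(n+1)^{|\calU||\calV|},
\end{equation}
because each conditional type class contributes at most $1$ to the sum.

Call $Q=Q_{XX'Y}$ \emph{admissible} for $(R,Q_X)$ if $X$ and $X'$ both have
distribution $Q_X$ and $I_Q(X;X')\le R$. By (\ref{gamma}), (\ref{eex}) and the
chain rule, $\Eex(R,Q_X)$ is the infimum, over all admissible $Q$, of
\begin{equation}
\label{F}
F(Q,R)=D(Q_{Y|X}\|W|Q_X)+I_Q(X';X,Y)-R+\Delta(Q,R).
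\end{equation}
In Steps 1--3, the length $n$ is fixed, $Q_X$ is a type of length $n$, and $E$
stands for $\Eex(R,Q_X)$.

\paragraph{Step 1: The code.}
Among all lists of $M$ words from $\calT(Q_X)$, choose one that minimizes
$\sum_{m<m'}e^{n\hat I(\bx_m;\bx_{m'})}$. This choice involves neither $W$ nor
$g$. By (\ref{size}) and (\ref{count}), for every $\bx'$,
\[
\frac1{|\calT(Q_X)|}\sum_{\bx\in\calT(Q_X)}e^{n\hat I(\bx;\bx')}
=\frac{e^{nH_Q(X)}}{|\calT(Q_X)|}\sum_{\bx\in\calT(Q_X)}e^{-n\hat H(\bx|\bx')}
\le L_n,\qquad L_n=(n+1)^{|\calX|+|\calX|^2}.
\]
Since $\hat I$ is symmetric, each $\bx_m$ minimizes
$\sum_{m'\ne m}e^{n\hat I(\bx;\bx_{m'})}$ over $\bx\in\calT(Q_X)$. This minimum
is at most the average over $\bx$, and hence at most $(M-1)L_n$. Thus, whenever
$(M-1)L_n\le e^{nR}$,
\begin{equation}
\label{pack}
\sum_{m'\ne m}e^{n\hat I(\bx_m;\bx_{m'})}\le e^{nR}\qquad\mbox{for every }m.
\end{equation}
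In particular, $\hat I(\bx_m;\bx_{m'})\le R$ for all $m'\ne m$. (So the
codewords are distinct if $R<H_Q(X)$.)

\paragraph{Step 2: An upper bound on the exponent.}
We claim that every $Q_{XY}$ with input marginal $Q_X$ satisfies
\begin{equation}
\label{key}
E\le D(Q_{Y|X}\|W|Q_X)+[g(Q_{XY})-\alpha]_+,
\qquad\mbox{where }\alpha=\alpha(R,Q_X,Q_Y).
\end{equation}
Let $V$ attain the maximum in (\ref{alpha}), and set
$Q(x,x',y)=Q_{XY}(x,y)V_{X|Y}(x'|y)$. Then $Q_{X'Y}=V$, and $X-Y-X'$ is a
Markov chain. Hence
\[
I_Q(X;X')\le I_Q(X';X,Y)=I_Q(X';Y)\le R,
\]
and $Q$ is admissible. By the choice of $V$, we have
$\alpha-g(Q_{X'Y})=R-I_Q(X';Y)\ge0$, and so
\[
\Delta(Q,R)=[g(Q_{XY})-\alpha]_++R-I_Q(X';Y).
\]
Substituting in (\ref{F}), we find that $F(Q,R)$ is exactly the right-hand side
of (\ref{key}). This proves the claim.

\paragraph{Step 3: The fictitious competitor.}
Take any code of composition $Q_X$ that satisfies (\ref{pack}). Fix $m$ and
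$\by$ with $W(\by|\bx_m)>0$, and write
\[
a_k=\exp\{ng(\hat P_{\bx_k\by})\},\qquad Z=\sum_{k=0}^{M-1}a_k,\qquad
t=\exp\{n\alpha(R,Q_X,\hat P_{\by})\}.
\]
The expression in brackets in (\ref{pe}) is
\begin{equation}
\label{split}
1-\frac{a_m}{Z}\le1-\frac{a_m}{Z+t}
=\frac{t}{Z+t}+\sum_{m'\ne m}\frac{a_{m'}}{Z+t}.
\end{equation}
For the first term, let $Q_{XY}=\hat P_{\bx_m\by}$. Then
$t/(Z+t)\le t/\max\{a_m,t\}=e^{-n[g(Q_{XY})-\alpha]_+}$, so (\ref{prob}) and
(\ref{key}) give
\begin{equation}
\label{fict}
W(\by|\bx_m)\,\frac{t}{Z+t}\le e^{-nE}\,e^{-n\hat H(\by|\bx_m)}.
\end{equation}
For the term of index $m'$, let $Q=\hat P_{\bx_m\bx_{m'}\by}$, which is
admissible by (\ref{pack}). Here
$a_{m'}/(Z+t)\le a_{m'}/\max\{a_m,t,a_{m'}\}=e^{-n\Delta(Q,R)}$. Using
(\ref{prob}) and the identity
$H_Q(Y|X)=I_Q(X';X,Y)-I_Q(X;X')+H_Q(Y|X,X')$, we get
\begin{align}
W(\by|\bx_m)\,\frac{a_{m'}}{Z+t}
&\le\exp\{-n[F(Q,R)+R-I_Q(X;X')+H_Q(Y|X,X')]\}\nonumber\\
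&\le e^{-nE}\,e^{n[\hat I(\bx_m;\bx_{m'})-R]}\,
e^{-n\hat H(\by|\bx_m,\bx_{m'})}.\label{real}
\end{align}
Sum (\ref{fict}) and (\ref{real}) over $\by$ using (\ref{count}), and then sum
over $m'$ using (\ref{pack}). By (\ref{split}),
\begin{equation}
\label{finite}
\max_m\Pem(\calC_n)\le2(n+1)^{|\calX|^2|\calY|}\exp\{-n\Eex(R,Q_X)\}.
\end{equation}
With $M=\lceil e^{nR}/L_n\rceil$, this already gives the desired exponent, with
rates tending to $R$, along the lengths for which $Q_X$ is a type.

\paragraph{Step 4: Rounding.}
It remains to allow the prescribed sizes $M_n$ and compositions $Q_X^{(n)}$.
Apply Steps 1--3 to them, with $R_n=\frac1n\ln(M_nL_n)$ in place of $R$. Then
$R_n\to R$, and by (\ref{finite}) it suffices to show that
\begin{equation}
\label{lsc}
\liminf_{n\to\infty}\Eex(R_n,Q_X^{(n)})\ge\Eex(R,Q_X).
\end{equation}
Choose $Q^{(n)}$ admissible for $(R_n,Q_X^{(n)})$ with
$F(Q^{(n)},R_n)\le\Eex(R_n,Q_X^{(n)})+1/n$. Pass to a subsequence that attains
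the lower limit in (\ref{lsc}) and along which $Q^{(n)}$ converges. Its limit
$Q$ is admissible for $(R,Q_X)$. In (\ref{F}), the divergence is lower
semicontinuous, the mutual information and $g$ are continuous, and $\Delta$ is
continuous and nondecreasing in $\alpha$. So (\ref{lsc}) follows once we check
that
\begin{equation}
\label{alsc}
\liminf_{n}\alpha(R_n,Q_X^{(n)},Q_Y^{(n)})\ge\alpha(R,Q_X,Q_Y).
\end{equation}
Let $V$ attain $\alpha(R,Q_X,Q_Y)$, fix $0<\lambda<1$, and put
\[
V_n=Q_X^{(n)}\times Q_Y^{(n)}+\lambda(V-Q_X\times Q_Y).
\]
For large $n$ we have $Q_X^{(n)}\times Q_Y^{(n)}\ge\lambda\,Q_X\times Q_Y$
entrywise, so $V_n$ is a distribution with marginals $Q_X^{(n)}$ and
$Q_Y^{(n)}$. It converges to $V^\lambda=\lambda V+(1-\lambda)Q_X\times Q_Y$,
and $I_{V^\lambda}(X;Y)\le\lambda R$ by convexity of the divergence. If $R>0$,
it follows that $I_{V_n}(X;Y)\le R_n$ for large $n$. The same holds if $R=0$,
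because $V$ and $V_n$ are then product distributions. The left-hand side of
(\ref{alsc}) is therefore at least $g(V^\lambda)-I_{V^\lambda}(X;Y)+R$. Letting
$\lambda\to1$ gives (\ref{alsc}) and completes the proof. \hfill$\Box$

\paragraph{Remark.}
If $W$ has zero entries, the likelihood metric
$g(Q_{XY})=\sum_{x,y}Q_{XY}(x,y)\ln W(y|x)$ takes the value $-\infty$, and so
lies outside the hypothesis of Theorem 1. Steps 1--3 apply to it nevertheless,
with the infimum of $F$ taken over admissible $Q$ of finite divergence. Indeed,
$a_m>0$ whenever $W(\by|\bx_m)>0$, and the maximum in (\ref{alpha}) is attained
by upper semicontinuity. If that maximum is $-\infty$, then $t=0$ and
(\ref{fict}) is trivial. Thus (\ref{finite}) and the sentence following it hold
for this metric too. Step 4 is asserted only for continuous, real-valued $g$.

\end{document}
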